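\documentclass[a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Esp}{\mathbb E}
\newcommand{\mbH}{\mathbb H}
\newcommand{\maH}{\mathcal H}
\newcommand{\maX}{\mathcal X}
\newcommand{\Cyc}{\mathbb C_q^r}
\newcommand{\Stab}{\textnormal{\textsc{Stab}}}
\newcommand{\ml}{\textnormal{\textsc{ml}}}
\newcommand{\fcfm}{\textnormal{\textsc{fcfm}}}

\begin{document}

\title{Greedy stochastic matching on tight cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
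We study the stochastic matching model of Rahme and Moyal on the $r$-uniform tight cycle of order $q>r\ge 2$, whose hyperedges are the sets of $r$ consecutive nodes of a circle. We consider two greedy policies: Match the Longest, and First Come, First Matched with ties broken by the next oldest item. If $q$ and $r$ are coprime, we show that both are stable for every i.i.d.\ input that can be stabilized at all, even by a non-greedy policy. The stability region is an explicit open simplex. More generally, if the arrival law is a positive combination of all the hyperedges, both policies are positive recurrent when $\gcd(q,r)=1$, null recurrent when $\gcd(q,r)\in\{2,3\}$, and transient when $\gcd(q,r)\ge 4$. The proofs rest on a discrete maximum principle, which yields a bound on the buffer that holds for every arrival sequence.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

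In a stochastic matching model, items of finitely many classes arrive one at a time, wait in a buffer, and leave in compatible groups. The simplest way to run such a system is to be \emph{greedy}, that is, to release a group as soon as one is present. When the groups are pairs, described by the edges of a graph, this costs nothing in terms of stability. Match the Longest (\ml) \cite{MaiMoy16} and First Come, First Matched (\fcfm) \cite{MBM21} are stable whenever some policy is, although other greedy policies need not be \cite{MaiMoy16,MoyPer17}.

Rahme and Moyal \cite{RM21} extended the greedy model to groups of any size, described by a hypergraph. They gave necessary conditions of stability, identified several families of non-stabilizable hypergraphs, and found the exact stability region of the complete $3$-uniform hypergraphs. Complete hypergraphs of higher rank with equal arrival rates are treated in \cite{NVGT20}, and further cases are conjectured in \cite{Rahme21}. For policies that may postpone a matching, the stability problem has since been solved by Mathieu \cite{Mat26} and by Nguyen and Bu\v{s}i\'c \cite{NB26}; see also the earlier works \cite{NS19,CMVB}. Some policy is stable if and only if the arrival law lies in the interior of the cone spanned by the hyperedges. The policies of these papers are not greedy, and in general they cannot be: \cite{Mat26} gives a hypergraph on seven nodes on which every greedy policy is unstable for an open set of such laws. So the cone criterion does not tell which hypergraphs are stabilizable in the sense of \cite{RM21}, nor how \ml{} and \fcfm{} behave on them.

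One of the families considered in \cite{RM21} is that of \emph{cycles}, in which the classes are placed on a circle and each group is made of $r$ consecutive classes. One may think of a ring of links, each producing units of a resource, where a connection consumes one unit from each of $r$ successive links. It is shown in \cite[Section 5.3]{RM21} that a cycle of order $q$ is non-stabilizable if $r$ divides $q$. We ask what happens on the other cycles. Which of them can be stabilized greedily, and do \ml{} and \fcfm{} lose anything on them?

The essential case is the \emph{tight} cycle, in which all $q$ sets of $r$ consecutive classes are hyperedges. The answer depends on $d=\gcd(q,r)$. Throughout, \fcfm{} separates two hyperedges that share their oldest item by looking at the next oldest one, and so on.
\begin{itemize}
\item If $d=1$, then \ml{} and \fcfm{} are stable on the whole interior of the cone, and the stationary buffer size has an exponential tail (Theorem \ref{thm:stable}). Among simple connected hypergraphs of order at least $2$ whose hyperedges are arcs of a circle, these tight cycles are the only stabilizable ones (Corollary \ref{cor:class}).
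\item For any $d$, if the arrival law is a positive combination of all the hyperedges, then under both policies the buffer is empty at time $rn$ with probability of order $n^{-(d-1)/2}$. No policy achieves a larger order. In particular the model is null recurrent for $d\in\{2,3\}$ and transient for $d\ge4$ (Theorem \ref{thm:recurrence}).
\end{itemize}
The stability statement was known for $r=2$ (odd cycles) and for $(q,r)=(4,3)$. We know of no earlier stability result in the literature for a greedy policy on a tight cycle with $r\ge 3$ and $q\ge r+2$. In contrast with the complete hypergraphs of \cite{RM21}, the choice of the policy matters here, already for $(q,r)=(5,3)$ (Example \ref{ex:priority}).

The idea of the proof is easiest to see for \ml{} and $d=1$. Write the content of the buffer as a signed combination of the hyperedges, with coefficients $z_j$. Arrivals increase every $z_j$ on average, and a matching of the $j$-th hyperedge lowers $z_j$ by one. It turns out that \ml{} performs this matching only if $z_j\ge (z_{j-r}+z_{j+r})/2$. On a large scale, the smallest coefficient must therefore increase until the buffer is empty. The same maximum principle applies to \fcfm, after adding to $-z_j$ a term that accounts for the ages of the items. We use it together with the classical method of fluid limits \cite{RS92,Dai95,DW96}, which we apply to deterministic inputs, in the spirit of \cite{Gam00}.

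Section \ref{sec:prelim} gathers the notation and the linear algebra of cycles, and Section \ref{sec:model} recalls the model. Necessary conditions of stability are given in Section \ref{sec:Ncond}. Section \ref{sec:bound} contains the maximum principle and the resulting bound on the buffer. We apply this bound to stability in Section \ref{sec:stable} and to recurrence in Section \ref{sec:rec}. Section \ref{sec:conclu} lists some open questions.

\section{Preliminary}
\label{sec:prelim}

\subsection{General notation}
For integers $a\le b$, we write $\llbracket a,b\rrbracket=[a,b]\cap\Z$. For a finite set $V$, a vector $x\in\R^V$ and $U\subset V$, the coordinates of $x$ are denoted by $x_i$ or $x(i)$, and we set $x(U)=\sum_{i\in U}x_i$ and $\|x\|=\sum_{i}|x_i|$. We let $\mathscr M(V)$ be the set of probability measures on $V$ with full support. The notation $f(n)\asymp g(n)$ means that $f(n)/g(n)$ stays between two positive constants.

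\subsection{Hypergraphs and cycles}
As in \cite{RM21}, hypergraphs $\mbH=(V,\maH)$ are connected, their hyperedges cover $V$, and they are \emph{simple}: no hyperedge contains another one. We assume that the order $q=|V|$ is at least $2$. The incidence matrix $B$ of $\mbH$ has as its columns the indicator vectors of the hyperedges. We set
\[
\mathscr P(\mbH)=\left\{\mu\in\mathscr M(V)\,:\,\mu=By\mbox{ for some }y\in(0,\infty)^{\maH}\right\}.
\]

\begin{definition}
A hypergraph is \emph{circular} if its nodes can be identified with $\Z/q\Z$ so that every hyperedge is an arc, i.e.\ a set of consecutive nodes. For $2\le r<q$, the \emph{tight cycle} $\Cyc$ is the hypergraph on $V=\Z/q\Z$ with hyperedges
\[
H_j=\{j,j+1,\dots,j+r-1\},\qquad j\in V.
\]
If $0<\ell<r$ and $r-\ell$ divides $q$, the \emph{$\ell$-cycle} is obtained by keeping only those $H_j$ for which $j$ is a multiple of $r-\ell$.
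\end{definition}

Except where a general hypergraph $\mbH$ is mentioned, we work on $\Cyc$. Nodes and hyperedges are then both indexed by $V$, and
\[
(Bz)_i=z_{i-r+1}+\dots+z_{i-1}+z_i .
\]
Consequently,
\begin{equation}
\label{eq:diff}
(Bz)_i-(Bz)_{i-1}=z_i-z_{i-r},\qquad z\in\R^V,\ i\in V.
\end{equation}
The uniform measure always belongs to $\mathscr P(\Cyc)$.

Let $d=\gcd(q,r)$, and note that $d\le\min(r,q-r)$. For $\alpha\in\Z/d\Z$, let $R_\alpha$ be the set of nodes congruent to $\alpha$ modulo $d$. These sets are the orbits of the rotation $i\mapsto i+r$, and each of them meets each hyperedge in $r/d$ nodes. We call $x\in\R^V$ \emph{balanced} if $x(R_\alpha)$ does not depend on $\alpha$. The following fact on circulant matrices is standard.

\begin{lemma}
\label{lem:algebra}
The kernel of $B$ consists of the vectors that are constant on each $R_\alpha$, the $d$ constants having sum zero. The range of $B$ is the space of balanced vectors. In particular, $B$ has rank $q-d+1$.
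\end{lemma}

\begin{proof}
If $Bz=0$, then $z$ is constant on each $R_\alpha$ by \eqref{eq:diff}. For any vector that is constant on each $R_\alpha$, every coordinate of its image is $r/d$ times the sum of the $d$ constants. This gives the kernel and the rank. The columns of $B$ are balanced, and the balanced vectors form a space of dimension $q-d+1$.
\end{proof}

\section{The model}
\label{sec:model}

\subsection{System dynamics}
We recall the model $(\mbH,\Phi,\mu)$ of \cite{RM21}. The buffer is empty at time $0$. At each time $n\ge1$ an item of class $V_n\in V$ is added to it. Unless stated otherwise, the $V_n$ are i.i.d.\ with law $\mu\in\mathscr M(V)$. After this arrival, a hyperedge is \emph{available} if each of its classes is present in the buffer. If some hyperedge is available, the policy $\Phi$ must select one, and one item of each of its classes leaves. Such a policy is \emph{admissible} if its choice depends only on the ordered content of the buffer, and possibly on independent randomness. Admissible policies are thus greedy by definition.

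Let $W_n$ be the word listing the classes of the items that remain at the end of step $n$, in order of arrival. By induction, $W_n$ belongs to the set $\mathbb W$ of words whose set of letters contains no hyperedge, and every available hyperedge contains the incoming item. Let $X_n(i)$ be the number of letters $i$ in $W_n$. Let $A_n(i)$ be the number of arrivals of class $i$, and $M_n(H)$ the number of matchings of $H$, up to time $n$. Then
\begin{equation}
\label{eq:base}
X_n=A_n-BM_n .
\end{equation}

\subsection{Matching policies}
Under both policies below, the item removed from each class of the selected hyperedge is the oldest one of that class.

\subsubsection*{Match the Longest}
The policy \ml{} selects an available hyperedge whose classes hold the largest total number of items. Ties are broken uniformly at random.

\subsubsection*{First Come, First Matched}
For each available hyperedge of $\Cyc$, list in increasing order the arrival times of the $r$ items that it would remove. The policy \fcfm{} selects the hyperedge with the lexicographically smallest list. Equivalently, it prefers $H'$ to $H$ when the oldest item having its class in the symmetric difference $H\triangle H'$ has its class in $H'$. The definition in \cite{RM21} only compares the first entries of the lists, which may coincide when $r\ge3$. Our results on \fcfm{} concern the lexicographic rule.

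\subsection{Stability of the matching model}
The model is \emph{stable} if the Markov chain $(W_n)$ is positive recurrent, in which case the laws of the $X_n$ are tight. We denote by $\Stab(\mbH,\Phi)$ the set of $\mu\in\mathscr M(V)$ for which it is stable. The hypergraph is \emph{stabilizable} if this set is non-empty for some admissible $\Phi$.

\begin{lemma}
\label{lem:irreducible}
On $\Cyc$, under any admissible policy, $(W_n)$ is irreducible on $\mathbb W$. If $K\ge1$ is an integer and the length of $w\in\mathbb W$ is a multiple of $r$ not exceeding $K$, then
\[
\Prob\left(W_{n+rK}=\emptyset\mid W_n=w\right)\ge \Big(\min_i\mu(i)\Big)^{rK}.
\]
\end{lemma}

\begin{proof}
Any $w\in\mathbb W$ is reached from the empty word by letting its letters arrive in order. Conversely, if the buffer is not empty, take a hyperedge containing the class of a waiting item, and let its missing classes arrive one by one until a matching occurs. At most $r-1$ items enter and $r$ items leave. Repeating this, we empty the buffer with at most $(r-1)|w|$ arrivals. If $r$ divides $|w|$, it also divides the number of these arrivals. We can then let the classes of $H_0$ arrive repeatedly, so that the buffer is empty after exactly $rK$ steps. Each prescribed arrival has conditional probability at least $\min_i\mu(i)$.
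\end{proof}

\section{Necessary conditions of stability}
\label{sec:Ncond}

The obstructions to stability in the next proposition are special cases of the cone criterion of \cite{Mat26,NB26}. We include their short proofs.

\begin{proposition}
\label{prop:necessary}
Let $\Phi$ be an admissible policy.
\begin{enumerate}
\item[(i)] If the incidence matrix of $\mbH$ has rank less than $q$, then $\Stab(\mbH,\Phi)=\emptyset$. If its rank is at most $q-3$, then $\|X_n\|\to\infty$ a.s.\ for every $\mu\in\mathscr M(V)$.
\item[(ii)] We have $\Stab(\Cyc,\Phi)\subset\mathscr P(\Cyc)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $Q$ be an integer matrix whose $k\ge1$ rows form a basis of the left kernel of $B$. By \eqref{eq:base}, $QX_n=QA_n$. This is a random walk on $\Z^k$ whose steps span $\R^k$, because $\mu$ has full support. Its laws are not tight, and it is transient if $k\ge3$ \cite[Section 8]{Spi76}.

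(ii) Suppose that the first return time $\tau$ to the empty word is integrable. Since $A_\tau=BM_\tau$, Wald's identity gives $\mu=B\,\Esp[M_\tau]/\Esp[\tau]$. For each $j$, the first $r$ arrivals form $H_j$ with positive probability, so $\Esp[M_\tau(H_j)]>0$.
\end{proof}

\begin{proposition}
\label{prop:circular}
A stabilizable circular hypergraph is a tight cycle $\Cyc$ with $\gcd(q,r)=1$. On an $\ell$-cycle with $\ell\le r-2$ and $q\ge5$, we have $\|X_n\|\to\infty$ a.s.\ for every admissible policy and every $\mu\in\mathscr M(V)$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:necessary}, a stabilizable hypergraph has at least $q\ge2$ hyperedges. Suppose that it is circular. By simplicity, $V$ is not a hyperedge, and two hyperedges cannot have the same first node. So each node $j$ is the first node of exactly one hyperedge, of size $r_j<q$, say. Simplicity also gives $r_{j+1}\ge r_j$ for all $j$. Hence the $r_j$ have a common value $r$, and $r\ge2$ by connectedness. Lemma \ref{lem:algebra} and Proposition \ref{prop:necessary} then force $d=1$.

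An $\ell$-cycle with $\ell\le r-2$ has at most $\lfloor q/2\rfloor$ hyperedges, and $\lfloor q/2\rfloor\le q-3$ for $q\ge 5$.
\end{proof}

On a tight cycle, the obstruction in Proposition \ref{prop:necessary}(i) is measured by the \emph{imbalance}
\[
I_n=\max_\alpha A_n(R_\alpha)-\min_\alpha A_n(R_\alpha),
\]
which vanishes identically if $d=1$. As $BM_n$ is balanced, \eqref{eq:base} gives
\begin{equation}
\label{eq:lower}
I_n=\max_\alpha X_n(R_\alpha)-\min_\alpha X_n(R_\alpha)\le\|X_n\|.
\end{equation}
This holds however the matchings are chosen, even by a non-greedy policy that knows the future.

\section{A pathwise bound on the buffer}
\label{sec:bound}

We now show that under \ml{} and \fcfm{} the inequality in \eqref{eq:lower} can be reversed, up to a constant factor and to the recent fluctuations of the input. Everything in this section is deterministic.

Fix $\Phi\in\{\ml,\fcfm\}$ and $\mu\in\mathscr P(\Cyc)$. Write $\mu=By$ with $y_*:=\min_j y_j>0$. Define two vectors $u$ and $c=Bu$ with positive coordinates by
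\[
u\equiv 1/r,\quad c\equiv 1\quad\mbox{if }\Phi=\ml,\qquad\qquad u=y,\quad c=\mu\quad\mbox{if }\Phi=\fcfm,
\]
and let $u_*=\min_j u_j$. We work on the set
\[
\maX=\Big\{x\in\R^V\,:\,x\mbox{ is balanced and }\min_i x_i=0\Big\}.
\]
The \emph{score} of node $i$ at $x\in\maX$ is $a_i=x_i/c_i$. For \ml{} this is a queue length. For \fcfm{} it will be the age of the oldest item of class $i$, on the fluid scale.

\subsection{A maximum principle}
The following definition describes the hyperedges that can be improved by sliding them along the circle.

\begin{definition}
\label{def:dominated}
An index $j\in V$ is \emph{dominated} at $x\in\maX$ if at least one of the following conditions holds:
\begin{enumerate}
\item[(L)] $a_{j-1}>a_{j+r-1}$;
\item[(R)] there is $k\in\llbracket0,d-1\rrbracket$ such that $a_{j+r+l}=a_{j+l}>0$ for all $0\le l<k$, and
\[
a_{j+r+k}>\max(a_j,a_{j+1},\dots,a_{j+k}).
\]
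\end{enumerate}
\end{definition}

For $k=0$, condition (R) reads $a_{j+r}>a_j$. So an index $j$ that is not dominated satisfies
\begin{equation}
\label{eq:undominated}
a_{j-1}\le a_{j+r-1}\qquad\mbox{and}\qquad a_{j+r}\le a_j .
\end{equation}
By Lemma \ref{lem:algebra}, any $x\in\maX$ can be written as $x=Bz$. Given such a $z$, we set for all $j\in V$,
\[
b_j=\max\left(a_{j-1},\,a_j,\,a_{j+r-1},\,a_{j+r}\right),\qquad \psi_j=(u_j-u_*)\,b_j-z_j .
\]
For \ml{} we simply have $\psi_j=-z_j$.

\begin{proposition}
\label{prop:max}
Let $x=Bz\in\maX\setminus\{0\}$. For every $\alpha\in\Z/d\Z$, the maximum of $\psi$ over $R_\alpha$ is attained at some dominated index.
\end{proposition}

\begin{proof}
Let $J$ be the set of maximizers of $\psi$ in $R_\alpha$, and suppose that no element of $J$ is dominated.

\emph{Step 1: $J=R_\alpha$.} Let $j\in J$ and $\kappa=b_j$. By \eqref{eq:undominated}, $\kappa=\max(a_j,a_{j+r-1})$. Applying \eqref{eq:diff} to the vector $z-\kappa u$, whose image under $B$ has coordinates $c_i(a_i-\kappa)$, we get
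\begin{equation}
\label{eq:kappa}
(\kappa u_i-z_i)-(\kappa u_{i-r}-z_{i-r})=c_i(\kappa-a_i)-c_{i-1}(\kappa-a_{i-1}),\qquad i\in V.
\end{equation}

Suppose first that $a_{j+r-1}\ge a_j$. Then $\kappa=a_{j+r-1}\ge a_{j+r}$, so the right-hand side of \eqref{eq:kappa} is non-negative for $i=j+r$. Moreover $b_{j+r}\ge a_{j+r-1}=\kappa$. Therefore
\[
\psi_{j+r}\ge(u_{j+r}-u_*)\kappa-z_{j+r}\ge(u_j-u_*)\kappa-z_j=\psi_j,
\]
and $j+r\in J$. Using \eqref{eq:undominated} at $j+r$, we obtain $a_{j+2r-1}\ge a_{j+r-1}\ge a_{j+r}$. Thus $j+r$ satisfies the assumption that we made on $j$. By induction $J$ contains the whole orbit $j,j+r,j+2r,\dots$, which is $R_\alpha$.

Suppose now that $a_j\ge a_{j+r-1}$. Then $\kappa=a_j\ge a_{j-1}$, so the right-hand side of \eqref{eq:kappa} is non-positive for $i=j$. Moreover $b_{j-r}\ge a_j=\kappa$. As before, $\psi_{j-r}\ge\psi_j$, so $j-r\in J$. Using \eqref{eq:undominated} at $j-r$, we obtain $a_{j-r}\ge a_j\ge a_{j-1}$. Thus $j-r$ satisfies the assumption that we made on $j$, and again $J=R_\alpha$.

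\emph{Step 2: some element of $R_\alpha$ is dominated.} By Step 1 and \eqref{eq:undominated}, we have $a_{j+r}\le a_j$ for all $j\in R_\alpha$. Hence $a$ is constant on $R_\alpha$. Since $x$ and $c$ are balanced, we have for every $\beta\in\Z/d\Z$,
\[
\frac{\sum_{i\in R_\beta}c_ia_i}{\sum_{i\in R_\beta}c_i}=\frac{\|x\|}{\|c\|}=:\bar a>0 .
\]
So on each $R_\beta$, either $a$ is identically equal to $\bar a$, or its maximum exceeds $\bar a$. The second case occurs for some $\beta$, because $x$ has a zero coordinate. If $d=1$, this is already a contradiction. Otherwise, let $k\in\llbracket1,d-1\rrbracket$ be the least integer such that $a$ is not constant on $R_{\alpha+k}$. As $R_{\alpha+k}$ is an orbit of the rotation by $r$, it contains a node $i$ such that
\[
a_i<a_{i+r}=\max_{R_{\alpha+k}}a .
\]
Let $j=i-k\in R_\alpha$. Then $a_{j+r+l}=a_{j+l}=\bar a$ for $0\le l<k$, and $a_{j+r+k}>\max(\bar a,a_{j+k})$. So $j$ satisfies (R), although $j\in J$. This contradiction completes the proof.
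\end{proof}

\subsection{Fluid paths}
For $x=Bz\in\maX$, define
\[
L(x)=\sum_{\alpha\in\Z/d\Z}\ \max_{j\in R_\alpha}\psi_j .
\]
By the description of the kernel in Lemma \ref{lem:algebra}, this does not depend on the choice of $z$.

\begin{lemma}
\label{lem:L}
There is a constant $C_0>0$ such that $0\le L(x)\le C_0\|x\|$ for all $x\in\maX$.
\end{lemma}

\begin{proof}
For the upper bound, choose $z$ as a linear function of $x$. For the lower bound, add to $z$ an element of the kernel so that its minima over the $d$ sets $R_\alpha$ have a common value $\zeta$. Then $0=\min_i(Bz)_i\ge r\zeta$. Since $\psi_j\ge-z_j$ for all $j$, we get $L(x)\ge-d\zeta\ge0$.
\end{proof}

\begin{definition}
\label{def:fluid}
A \emph{fluid path} on an interval of $\R$ is a pair $(x,m)$ of Lipschitz functions on this interval, with values in $\maX$ and $\R^V$ respectively, such that:
\begin{enumerate}
\item[(F1)] each $m_j$ is non-decreasing, and $x(t)-x(t')=(t-t')\mu-B(m(t)-m(t'))$ for all $t,t'$;
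\item[(F2)] if $t$ is an interior point and $j$ is dominated at $x(t)$, then $m_j$ is constant in a neighborhood of $t$.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:drift}
If $(x,m)$ is a fluid path on $[t_0,t_1]$ and $x$ does not vanish on $(t_0,t_1)$, then
\[
L(x(t_1))\le L(x(t_0))-d\,y_*(t_1-t_0).
\]
\end{proposition}

\begin{proof}
Choose $z(t_0)$ such that $Bz(t_0)=x(t_0)$, and set
\[
z(t)=z(t_0)+(t-t_0)y-(m(t)-m(t_0)).
\]
Then $Bz(t)=x(t)$ for all $t$. The corresponding functions $b_j(t)$, $\psi_j(t)$ and $\Psi_\alpha(t)=\max_{j\in R_\alpha}\psi_j(t)$ are Lipschitz, so they are all differentiable at almost every $t\in(t_0,t_1)$. Fix such a $t$, and fix $\alpha$. By Proposition \ref{prop:max} there is $j\in R_\alpha$, dominated at $x(t)$, such that $\psi_j(t)=\Psi_\alpha(t)$. The function $\Psi_\alpha-\psi_j$ has a minimum at $t$, and $z_j'(t)=y_j$ by (F2). Hence
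\[
\Psi_\alpha'(t)=\psi_j'(t)=(u_j-u_*)\,b_j'(t)-y_j .
\]
For \ml, this equals $-y_j\le-y_*$. For \fcfm, (F1) shows that each function $a_i(t)-t$ is non-increasing. So $b_j'(t)\le1$, and $\Psi'_\alpha(t)\le(y_j-y_*)-y_j=-y_*$. It remains to sum over $\alpha$ and to integrate.
\end{proof}

\subsection{Arbitrary arrival sequences}
For any arrival sequence, $0\le s\le n$ and $\varepsilon>0$, we set
\[
D(s,n)=\left\|A_n-A_s-(n-s)\mu\right\|,\qquad
F_n^\varepsilon=\max_{0\le s\le n}\big(D(s,n)-\varepsilon(n-s)\big)\ge 0 .
\]

\begin{theorem}
\label{thm:bound}
Let $2\le r<q$, $\mu\in\mathscr P(\Cyc)$ and $\Phi\in\{\ml,\fcfm\}$. There are constants $C,\varepsilon>0$ such that, for every arrival sequence and every resolution of the ties of \ml, the system on $\Cyc$ started empty satisfies
\[
I_n\le\|X_n\|\le C\left(1+I_n+F_n^\varepsilon\right)\qquad\mbox{for all }n\ge0 .
\]
\end{theorem}

\begin{proof}
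The first inequality is \eqref{eq:lower}. Suppose that no pair $(C,\varepsilon)$ satisfies the second one. Then for every integer $h\ge1$ there are a trajectory and a time $n$ such that
\[
\|X_n\|>h\left(1+I_n+F_n^{1/h}\right).
\]
The trajectory, $n$, and the quantities $p$, $S$ and $\theta$ below depend on $h$. We extract from them a fluid path that contradicts Proposition \ref{prop:drift}.

\emph{Step 1: choice of the scale.} Fix $\delta>0$ such that $\delta C_0<d\,y_*$. Let $p\in\llbracket0,n\rrbracket$ maximize $\|X_p\|-\delta(n-p)$, and let $S=\|X_p\|$. Then $S\ge\|X_n\|+\delta(n-p)$, so that
\[
p\ge S>h,\qquad I_n+F_n^{1/h}\le S/h,\qquad n-p\le S/\delta .
\]
The choice of $p$ also gives
\begin{equation}
\label{eq:growth}
\|X_s\|\le S+\delta(p-s),\qquad 0\le s\le p .
\end{equation}
Let $\theta=2(1+1/\delta)/h$, which tends to $0$ as $h\to\infty$. For $0\le s\le s'\le p$ we have
\begin{equation}
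\label{eq:dev}
D(s,s')\le D(s,n)+D(s',n)\le2F_n^{1/h}+\frac{2(n-s)}{h}\le\theta\,(S+p-s).
\end{equation}
Since $\mu$ is balanced, we also have
\begin{equation}
\label{eq:imb}
I_p\le I_n+D(p,n)\le I_n+F_n^{1/h}+\frac{n-p}{h}\le\theta S .
\end{equation}

\emph{Step 2: passage to the limit.} Extend $X$ and $M$ by zero to negative times, interpolate them linearly, and set for $t\le0$,
\[
x^h(t)=\frac{X_{p+St}}{S},\qquad m^h_j(t)=\frac{M_{p+St}(H_j)-M_p(H_j)}{S}.
\]
These functions are Lipschitz and bounded at $t=0$, uniformly in $h$. Along a subsequence, they converge uniformly on compact sets to a pair $(x,m)$, and $p/S$ converges to some $T\in[1,\infty]$. Let $\mathcal T=[-T,0]\cap\R$. By construction and by \eqref{eq:growth},
\begin{equation}
\label{eq:limit}
\|x(0)\|=1,\qquad\|x(t)\|\le1+\delta|t|\ \mbox{ on }\mathcal T,\qquad x(-T)=0\ \mbox{ if }T<\infty .
\end{equation}
Property (F1) holds on $\mathcal T$ by \eqref{eq:base} and \eqref{eq:dev}. The vector $x(0)$ is balanced by \eqref{eq:lower} and \eqref{eq:imb}, and then so is every $x(t)$, by (F1). Every $X_s$ is non-negative and has a zero coordinate, so $\min_i x_i(t)=0$. Hence $x$ takes its values in $\maX$.

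\emph{Step 3: proof of} (F2). Let $t\in(-T,0)$, let $a$ be the vector of scores at $x(t)$, and let $j$ be dominated at $x(t)$. Set $H'=H_{j-1}$ in case (L), and $H'=H_{j+k+1}$ in case (R). Let $U^+=H'\setminus H_j$ and $U^-=H_j\setminus H'$. In case (L), $U^+=\{j-1\}$ and $U^-=\{j+r-1\}$. In case (R), since $k+1\le d\le\min(r,q-r)$,
\[
U^+=\{j+r,\dots,j+r+k\},\qquad U^-=\{j,\dots,j+k\}.
\]
In both cases, Definition \ref{def:dominated} gives
\begin{equation}
\label{eq:better}
\min_{U^+}a>0,\qquad a(U^+)>a(U^-),\qquad\max_{U^+}a>\max_{U^-}a .
\end{equation}

Suppose that $m_j$ is constant in no neighborhood of $t$. Then, along a further subsequence, $H_j$ is matched at a time $s=s(h)$ such that $(s-p)/S\to t$. Let $Y$ be the vector of queue lengths at time $s$, after the arrival and before the matching. Then $Y/S\to x(t)$. We have $Y_i\ge1$ on $H_j$, and by \eqref{eq:better} also on $U^+$ when $h$ is large. So $H'$ is available at time $s$.

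If $\Phi=\ml$, the second inequality in \eqref{eq:better} gives $Y(H')>Y(H_j)$ for large $h$. So $H_j$ is not selected, a contradiction.

Let now $\Phi=\fcfm$. For $i\in H_j\cup H'$, define $g_i\ge1$ so that the oldest item of class $i$ counted in $Y$ arrived at time $s-g_i+1$. The items of a given class leave in order of arrival, so $Y_i=A_s(i)-A_{s-g_i}(i)$. By \eqref{eq:dev},
\[
|Y_i-\mu(i)g_i|\le\theta\,(S+p-s+g_i).
\]
As $\theta\to0$ and $\mu(i)>0$, this shows first that $g_i/S$ is bounded, and then that $g_i/S\to x_i(t)/\mu(i)=a_i$. By the third inequality in \eqref{eq:better}, for large $h$ the oldest item having its class in $U^+\cup U^-$ has its class in $U^+$. So \fcfm{} prefers $H'$ to $H_j$, again a contradiction. Thus $(x,m)$ is a fluid path on $\mathcal T$.

\emph{Step 4: conclusion.} Suppose that $x$ vanishes somewhere on $\mathcal T$, and let $t_0<0$ be its last zero. Proposition \ref{prop:drift} gives $L(x(0))\le-d\,y_*|t_0|<0$, which contradicts Lemma \ref{lem:L}. So $x$ does not vanish, and $T=\infty$ by \eqref{eq:limit}. But then Proposition \ref{prop:drift}, Lemma \ref{lem:L} and \eqref{eq:limit} give, for all $t<0$,
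\[
d\,y_*|t|\le L(x(t))-L(x(0))\le C_0\left(1+\delta|t|\right).
\]
As $t\to-\infty$, this contradicts the choice of $\delta$.
\end{proof}

\section{Stable cycles}
\label{sec:stable}

We return to i.i.d.\ arrivals with law $\mu$. For $1\le k\le n$ and $v\ge0$, consider the event
\[
E_{n,k}(v)=\left\{D(n-k,n)>v+\varepsilon k\right\},
\]
which depends only on the last $k$ arrivals up to time $n$. The union of these events over $k$ is $\{F_n^\varepsilon>v\}$. The norm of a vector is the largest of its scalar products with the $2^q$ sign vectors, so Hoeffding's inequality gives
\begin{equation}
\label{eq:hoeffding}
\Prob\left(E_{n,k}(v)\right)\le2^q\exp\left(-\frac{(v+\varepsilon k)^2}{2k}\right)\le2^q\,e^{-\varepsilon v}\,e^{-\varepsilon^2k/2}.
\end{equation}

\begin{theorem}
\label{thm:stable}
Let $2\le r<q$ be coprime. Let $\rho\in\llbracket1,q-1\rrbracket$ and $\sigma\in\N$ be defined by $\rho r=1+\sigma q$, and set
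\[
T_i=\{i,\,i+r,\,\dots,\,i+(\rho-1)r\},\qquad i\in V .
\]
Then, for $\Phi\in\{\ml,\fcfm\}$,
\[
\Stab(\Cyc,\Phi)=\mathscr P(\Cyc)=\left\{\mu\in\mathscr M(V)\,:\,\mu(T_i)>\frac{\sigma}{r}\mbox{ for all }i\in V\right\}.
\]
For every $\mu$ in this set, the stationary buffer size has an exponentially decaying tail.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:algebra}, $B$ is invertible. Let $\mu\in\mathscr M(V)$ and $y=B^{-1}\mu$, so that $y(V)=1/r$. For every $j$,
\[
\mu(T_{j+r-1})=\sum_{l=1}^{\rho}(By)_{j+lr-1}=\sum_{l=0}^{\rho r-1}y_{j+l}=\sigma\,y(V)+y_j=\frac\sigma r+y_j .
\]
This proves the second equality. The inclusion $\Stab(\Cyc,\Phi)\subset\mathscr P(\Cyc)$ is Proposition \ref{prop:necessary}(ii).

Conversely, let $\mu\in\mathscr P(\Cyc)$. Since $I_n=0$, Theorem \ref{thm:bound} and \eqref{eq:hoeffding} provide a constant $C_1$ such that
\begin{equation}
\label{eq:tail}
\Prob\big(\|X_n\|>C(1+v)\big)\le\Prob\left(F_n^\varepsilon>v\right)\le C_1e^{-\varepsilon v},\qquad n\ge0,\ v\ge0 .
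\end{equation}
So some finite set of words contains $W_n$ with probability at least $1/2$, for every $n$. The chain is irreducible by Lemma \ref{lem:irreducible}, hence it is positive recurrent. Its stationary law is the Ces\`aro limit of the laws of the $W_n$, so it also satisfies \eqref{eq:tail}.
\end{proof}

\begin{corollary}
\label{cor:class}
A simple connected circular hypergraph of order $q\ge2$ is stabilizable if and only if it is a tight cycle $\Cyc$ with $\gcd(q,r)=1$. In particular, an $r$-uniform $\ell$-cycle of order $q$ is stabilizable if and only if $\ell=r-1$ and $\gcd(q,r)=1$.
\end{corollary}

\begin{proof}
Combine Proposition \ref{prop:circular} and Theorem \ref{thm:stable}, recalling that $\mathscr P(\Cyc)$ contains the uniform measure.
\end{proof}

\begin{remark}
By \cite[Theorem 3.1]{Mat26}, a policy of any kind, possibly non-greedy and clairvoyant, can keep the time averages of the laws of the $X_n$ tight only if $B$ has rank $q$ and $\mu\in\mathscr P(\mbH)$. Theorem \ref{thm:stable} therefore shows that on tight cycles, no policy has a larger stability region than \ml{} and \fcfm.
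\end{remark}

\begin{remark}
Independence is not needed for tightness. Let $d=1$, and let the input be stationary and ergodic with marginal law $\mu\in\mathscr P(\Cyc)$. Extend it to negative times. Then $F_n^\varepsilon$ is stochastically dominated by $\sup_{k\ge0}(D(-k,0)-\varepsilon k)$, which is a.s.\ finite by the ergodic theorem. By Theorem \ref{thm:bound}, the laws of the $X_n$ are tight under \ml{} and \fcfm.
\end{remark}

\begin{ex}
If $q=r+1$, then $\Cyc$ is the complete $r$-uniform hypergraph of order $r+1$. Here $\rho=r$ and $\sigma=r-1$, and the condition reads $\mu(i)<1/r$ for all $i$. For $r=3$, this is the case $q=4$ of \cite[Theorem 1]{RM21}.

If $r$ divides $q+1$, then $\sigma=1$ and the $T_i$ are transversals. The necessary condition $\mathscr N_2$ of \cite{RM21}, which requires every transversal to have mass greater than $1/r$, is then also sufficient for \ml{} and \fcfm. This case includes the odd cycles.

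Other thresholds appear in general. For $(q,r)=(7,5)$, the condition is that $\mu(i)+\mu(i+3)+\mu(i+5)>2/5$ for all $i$.
\end{ex}

For $r=2$, it is known that Theorem \ref{thm:stable} does not extend to all admissible policies \cite{MaiMoy16,MoyPer17}. The same holds for $r=3$.

\begin{ex}
\label{ex:priority}
On $\mathbb C_5^3$, the condition of Theorem \ref{thm:stable} is that $\mu(i)+\mu(i+3)>1/3$ for all $i$. It is satisfied by
\[
\mu(0)=\frac13-\eta,\qquad\mu(1)=\dots=\mu(4)=\frac16+\frac\eta4,\qquad\mbox{where }\eta=10^{-3}.
\]
Consider a fixed priority policy that prefers $H_1=\{1,2,3\}$ and $H_2=\{2,3,4\}$ to the three hyperedges containing $0$. The set of waiting classes is always contained in one of
\[
\{0,1,3\},\quad\{1,2,4\},\quad\{0,2,3\},\quad\{1,3,4\},\quad\{0,2,4\}.
\]
Each of these sets contains two nodes of $H_1$ or two nodes of $H_2$. If these two classes arrive, followed by the third class of that hyperedge, then $H_1$ or $H_2$ is matched. So in each block of three steps, this happens with conditional probability at least $6^{-3}$. Hence $M_n^*=M_n(H_1)+M_n(H_2)$ satisfies $\liminf M_n^*/n\ge1/648$ a.s. There are at most $n/3$ matchings up to time $n$, so $X_n(0)\ge A_n(0)-n/3+M_n^*$. It follows that $\liminf X_n(0)/n\ge1/648-\eta>0$ a.s., and the model is transient.
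\end{ex}

\section{Recurrence of tight cycles}
\label{sec:rec}

When $d\ge2$ no policy is stable, because of the imbalance. The next result shows that \ml{} and \fcfm{} attain, up to constant factors, the limits that \eqref{eq:lower} imposes on every policy.

\begin{theorem}
\label{thm:recurrence}
Let $2\le r<q$, $d=\gcd(q,r)$, $\mu\in\mathscr P(\Cyc)$ and $\Phi\in\{\ml,\fcfm\}$. As $n$ ranges over the positive multiples of $r$,
\begin{equation}
\label{eq:return}
\Prob\left(W_n=\emptyset\right)\asymp\Prob\left(I_n=0\right)\asymp n^{-(d-1)/2}.
\end{equation}
The chain $(W_n)$ is positive recurrent if $d=1$, null recurrent if $d\in\{2,3\}$, and transient if $d\ge4$. If $d\ge2$, then $\Esp\|X_n\|\asymp\Esp[I_n]\asymp\sqrt n$ for $n\ge1$.
\end{theorem}

\begin{proof}
Let $\gamma=(d-1)/2$. Below, $C$ and $\varepsilon$ are given by Theorem \ref{thm:bound}, and $C_2,\dots,C_5$ are positive constants that do not depend on $n$, $k$ or $v$. Since $\mu$ is balanced, the vector $N_n=(A_n(R_\alpha))_\alpha$ is multinomial, with $d$ equally likely outcomes. By Stirling's formula, for $n\ge1$,
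\begin{equation}
\label{eq:stirling}
\max_\nu\Prob(N_n=\nu)\le C_2\,n^{-\gamma},\qquad\mbox{and}\qquad\Prob(I_n=0)\ge C_3\,n^{-\gamma}\ \mbox{ if $d$ divides $n$}.
\end{equation}
The event $\{I_n=0\}$ prescribes the value of $N_n$, and it contains $\{W_n=\emptyset\}$ by \eqref{eq:lower}. So to prove \eqref{eq:return}, it remains to bound $\Prob(W_n=\emptyset)$ from below.

We claim that for $1\le k\le n$ and $v\ge0$,
\[
\Prob\big(\{I_n=0\}\cap E_{n,k}(v)\big)\le C_4\,k^{\gamma}\,n^{-\gamma}\,\Prob\left(E_{n,k}(v)\right).
\]
If $k\le n/2$, condition on the last $k$ arrivals. The event $\{I_n=0\}$ then prescribes $N_{n-k}$, and we apply \eqref{eq:stirling}. If $k>n/2$, it suffices to note that $(2k/n)^\gamma\ge1$. Summing over $k$ and using \eqref{eq:hoeffding}, we obtain
\[
\Prob\left(I_n=0,\ F_n^\varepsilon>v\right)\le C_5\,e^{-\varepsilon v}\,n^{-\gamma}.
\]
Fix $v$ such that $C_5e^{-\varepsilon v}\le C_3/2$, and an integer $K\ge C(1+v)$. By Theorem \ref{thm:bound}, for every positive multiple $n$ of $r$,
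\[
\Prob\left(\|X_n\|\le K\right)\ge\Prob\left(I_n=0,\ F_n^\varepsilon\le v\right)\ge\frac{C_3}{2}\,n^{-\gamma}.
\]
At such a time $\|X_n\|$ is a multiple of $r$, so Lemma \ref{lem:irreducible} gives
\[
\Prob\left(W_{n+rK}=\emptyset\right)\ge\frac{C_3}{2}\Big(\min_i\mu(i)\Big)^{rK}n^{-\gamma}.
\]
At the finitely many times $r,2r,\dots,Kr$, the buffer is also empty with positive probability. This proves \eqref{eq:return}.

The buffer can be empty only at multiples of $r$. Hence the irreducible chain $(W_n)$ is recurrent if and only if $\sum_n n^{-\gamma}=\infty$, that is, if and only if $d\le3$. It is positive recurrent if and only if $\Prob(W_n=\emptyset)$ does not tend to $0$, that is, if and only if $d=1$.

Finally, let $d\ge2$. Then $\Esp[I_n]\asymp\sqrt n$, by the central limit theorem and the bound $\Esp[I_n^2]=O(n)$. Also $\sup_n\Esp[F_n^\varepsilon]<\infty$ by \eqref{eq:hoeffding}. We conclude by taking expectations in Theorem \ref{thm:bound}.
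\end{proof}

\begin{ex}
Take $q=12$, uniform arrivals, and $\Phi\in\{\ml,\fcfm\}$. The model on $\mathbb C_{12}^r$ is positive recurrent for $r\in\{5,7,11\}$, null recurrent for $r\in\{2,3,9,10\}$, and transient for $r\in\{4,6,8\}$. The cycle $\mathbb C_{12}^3$ is the non-stabilizable example drawn in \cite[Section 5.3]{RM21}. Under these two policies its buffer still empties infinitely often, and the expected number of times that it does so up to time $n$ is of order $\log n$.
\end{ex}

\section{Conclusion and perspectives}
\label{sec:conclu}

We have determined which circular hypergraphs are stabilizable, and shown that on each of them \ml{} and the lexicographic \fcfm{} have the largest possible stability region. On the remaining tight cycles, and for $\mu\in\mathscr P(\Cyc)$, the mean buffer size under these policies is within a constant factor of that forced by the imbalance of the input.

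Several questions remain. The constants of Theorem \ref{thm:bound} come from a compactness argument, so we do not know how the stationary buffer size grows with $q$, or as $\mu$ approaches the boundary of $\mathscr P(\Cyc)$. We have not decided in general between null recurrence and transience on this boundary. Our argument does not cover other ways of breaking the ties of \fcfm, nor the policies Last Come, First Matched and Random of \cite{RM21}. Finally, the maximum principle uses the fact that sliding an arc by one step exchanges a single node for another one. This fails for rectangles on a discrete torus, and it would be interesting to know whether greedy policies still attain the whole stability region there.

\end{document}
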